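# Allocating Advertising Budgets with Observed Random Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the threshold influence model of Miyauchi, Iwamasa, Fukunaga and Kakimura, an advertiser buys channels within a budget and wins every customer whose threshold is reached. For submodular influence, the known constant-factor guarantee requires the thresholds to be random and hidden. With arbitrary known thresholds, the problem contains densest $k$-subgraph. We ask what happens when the thresholds are random and *observed*. Suppose that the influence functions are monotone submodular and the thresholds are independent and uniform. We give a randomized polynomial-time algorithm whose expected value is at least an absolute constant times the expected optimum of the realized instance. The bipartite graph, the costs and the weights are arbitrary. In contrast, ignoring the thresholds can lose a polynomial factor, and so can both greedy algorithms previously proposed for the model. Our constants are far too large for practical use.

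## 1. Introduction

An advertiser who has studied the market knows that some customers are easier to persuade than others. Miyauchi et al. (2015) proposed a model of this situation, building on Alon et al. (2012). Channels and customers form a bipartite graph. Each customer has an influence function and a threshold, and is won if the influence of the purchased channels reaches the threshold. Write $F_\theta(X)$ for the total weight of the customers won by a set $X$ of channels under thresholds $\theta$.

Two extremes of this model are familiar. For arbitrary given thresholds, maximizing $F_\theta$ under a budget contains the densest $k$-subgraph problem. For uniformly random thresholds and submodular influence, $\mathbb E_\theta F_\theta$ is submodular, so
$$\max_X\ \mathbb E_\theta\, F_\theta(X)$$
can be approximated within $e/(e-1)$.

The experiments of Miyauchi et al. lie between these extremes: thresholds are drawn at random and then handed to the algorithm. The authors relate the good performance of their incremental greedy algorithm to the submodularity of the expectation. However, an algorithm that sees the thresholds should be compared with
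$$\mathbb E_\theta\ \max_X\, F_\theta(X),$$
which can be polynomially larger. This leads to our question. *Do random thresholds still make the problem approximable once they have been observed?*

### 1.1. Our Contribution

We answer this question affirmatively.

1. For monotone submodular influence functions and independent uniform thresholds, a randomized polynomial-time algorithm achieves, in expectation, an absolute constant fraction of $\mathbb E_\theta\max_X F_\theta(X)$ (Theorem 1).

2. The guarantee extends to independent thresholds with known concave distribution functions. It also extends, in pseudo-polynomial time, to the multi-set version of the model (Corollary 1).

3. The existing approaches give no such guarantee. On one family of instances with $n$ channels, every threshold-blind solution and both greedy algorithms of Miyauchi et al. lose a factor $\Omega(n^{1/3})$ (Example 3).

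We outline the proof of the first result.

The usual way to make $F_\theta$ submodular is to give a customer who receives influence $z$ the partial credit $\min\{1,z/\theta\}$. Its mean is $z(1+\ln(1/z))$, whereas the customer is won with probability $z$. Every dyadic scale of $\theta$ above $z$ contributes about $z$ to this mean. We therefore give each customer partial credit at only one scale, called its *level*, and run the greedy algorithm on the resulting function.

The levels are tuned by simulation. A customer's level may depend on the observed thresholds of the others, but not on its own. We achieve this with a recursion whose size is doubly exponential in the number $\ell$ of scales. A separate argument reduces $\ell$ scales to $O(\log \ell)$ at a constant loss. Applying this reduction twice makes the recursion affordable.

### 1.2. Related Work

In the threshold models of Kempe et al. (2003) and Mossel and Roch (2010), thresholds are drawn after the seeds are chosen. The $e/(e-1)$ guarantee of Miyauchi et al. (2015) is of this kind and rests on submodular maximization (Sviridenko, 2004; Soma et al., 2014). For fixed thresholds on networks, there are strong hardness results (Lu et al., 2012; Schoenebeck & Tao, 2017) and heuristics (Karampourniotis et al., 2018). Barman et al. (2022) study multi-coverage with partial credit, which is submodular. Other average-case analyses of submodular problems randomize the graph (Balkanski et al., 2026) or the budget (Rubinstein & Zhao, 2021). To our knowledge, no constant-factor guarantee was known against the realized optimum with observed random thresholds.

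Several of our ingredients are classical. The greedy inequality in Lemma 2 is standard (see Khuller et al., 1999). Levels that ignore a customer's own threshold resemble bid-independent prices in auctions (Goldberg et al., 2006). The logarithmic objective in Section 4 is modeled on that of Eisenberg and Gale (1959). Section 5 uses the shifting technique (Hochbaum & Maass, 1985), a Lindeberg-style replacement argument, and Hoeffding's (1963) averaging argument for U-statistics.

### 1.3. Preliminaries

We write $[\cdot]$ for an indicator, $z_+=\max\{z,0\}$, and $x(Z)=\sum_{s\in Z}x_s$. For a set function $f$, put $f(s)=f(\{s\})$ and $f(s\mid Y)=f(Y\cup\{s\})-f(Y)$. The function is *monotone submodular* if $f(s\mid Y)$ is nonnegative and nonincreasing in $Y$. We always assume $f(\emptyset)=0$.

Let $f:2^S\to\mathbb R_+$ be monotone submodular, with polymatroid
$$Q=\{x\in\mathbb R_+^S : x(Z)\le f(Z)\text{ for all }Z\subseteq S\}.$$
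For every $X$, some $x\in Q$ has $x(X)=f(X)$ (Edmonds, 1970). For $a>0$, define
$$n(X,a)=|\{s\in X: f(s)\ge a\}|,\qquad M(X,a)=\max_{x\in Q}\sum_{s\in X}\min\{1,x_s/a\}.$$
The quantity $M(X,a)$ is nondecreasing in $X$ and nonincreasing in $a$. It is used only in the analysis.

**Lemma 1.** *For all $X,Y\subseteq S$ and $a>0$:*

*(i)* $M(X,a)\ge\min\{1,f(X)/a\}$;

*(ii)* $2M(X,2a)\le M(X,a)+n(X,a)$;

*(iii)* $M(X,a)\le f(Y)/a+\sum_{s\in X}\min\{1,f(s\mid Y)/a\}$.

*Proof.* For (i), take $x\in Q$ with $x(X)=f(X)$. For (ii), use $\min\{2,x_s/a\}\le\min\{1,x_s/a\}+[x_s\ge a]$ and $x_s\le f(s)$. For (iii), let $Z=\{s\in X:f(s\mid Y)<a\}$. Then $M(X,a)\le|X\setminus Z|+f(Z)/a$, and $f(Z)\le f(Y)+\sum_{s\in Z}f(s\mid Y)$. ∎

## 2. Problem Definition

### 2.1. Coverage with Observed Random Thresholds

We are given a bipartite graph between a set $S$ of *sources* (channels) and a set $T$ of *targets* (customers). Let $\Gamma(t)$ be the neighborhood of target $t$, and let $\gamma=\max_t|\Gamma(t)|\ge1$. There is a budget $B$, and each source has a cost $0<c_s\le B$. A set $X\subseteq S$ is *feasible* if $c(X)\le B$.

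Each target has a weight $w_t>0$ and a monotone submodular function $f_t:2^S\to[0,1]$ that depends only on $X\cap\Gamma(t)$. The thresholds $\theta_t$ are independent and uniform on $(0,1]$. A set $X$ *influences* $t$ if $f_t(X)\ge\theta_t$. Define
$$F_\theta(X)=\sum_{t\in T}w_t\,[f_t(X)\ge\theta_t],\qquad \mathrm{OPT}=\mathbb E\max_{X\text{ feasible}}F_\theta(X).$$
The algorithm receives $\theta$ with the instance. Running time counts evaluations of the $f_t$, arithmetic operations and random draws.

**Theorem 1.** *There are an absolute constant $C$ and a randomized polynomial-time algorithm such that, for monotone submodular $f_t$ and independent uniform thresholds, the algorithm returns a feasible set $X$ with*
$$\mathbb E\,F_\theta(X)\ge \mathrm{OPT}/C.$$
*The expectation is over the thresholds and the algorithm's random choices.*

**Corollary 1.** *The same guarantee holds in the following settings.*

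*(i) The $f_t$ are nonnegative monotone submodular functions, and the thresholds are independent with known continuous concave distribution functions $\phi_t$ on $[0,\infty)$, where $\phi_t(0)=0$.*

*(ii) Integer amounts are allocated to sources with capacities, the $f_t$ are $[0,1]$-valued monotone submodular functions over the integer lattice, and the thresholds are independent and uniform. The running time is then pseudo-polynomial.*

*Proof.* For (i), the function $\phi_t\circ f_t$ is monotone submodular and $\phi_t(\theta_t)$ is uniform. Since $\phi_t$ is strictly increasing until it reaches $1$, this transformation almost surely preserves $F_\theta$.

For (ii), use the reduction of Miyauchi et al. (2015, Lemma 1 and Theorem 3). It creates a source $(s,i)$ of cost $ic_s$ for each affordable amount $i$ up to the capacity of $s$. A set of new sources allocates to $s$ the largest amount it selects for $s$. The reduction preserves monotone submodularity, and it preserves the optimum for every $\theta$. ∎

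### 2.2. Examples

**Example 1** (Standard influence functions). Theorem 1 applies to linear influence and to the source-side model $f_t(X)=1-\prod_{s\in X\cap\Gamma(t)}(1-p_s)$. The choice $f_t(X)=\min\{1,|X\cap\Gamma(t)|\}$ gives maximum coverage. Thus no constant $C<e/(e-1)$ is possible unless $\mathrm{NP}=\mathrm{RP}$ (Feige, 1998).

**Example 2** (The assumptions matter). Let the sources and targets be the vertices and edges of a graph, with unit costs and weights. Take $f_t(X)=|X\cap\Gamma(t)|/2$ and thresholds uniform on $[1/2,1]$, the other random distribution tested by Miyauchi et al. Almost surely, this is the densest $k$-subgraph problem. The same problem arises with uniform thresholds on $(0,1]$ and the non-submodular functions $f_t(X)=[\Gamma(t)\subseteq X]$. Under the exponential time hypothesis, it has no polynomial-time constant-factor approximation (Manurangsi, 2017).

**Example 3** (Existing algorithms). Let all costs be $1$ and let $B=k^2$. There are $k^2$ *main* targets of weight $1$. Each has $k$ private sources and $f_t(X)=|X\cap\Gamma(t)|/k^2$.

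There are also $k^2$ *decoy* sources. Each decoy has a private target of weight $1/k^2$, and all decoys share one target of weight $2$. These extra targets have $f_t(X)=\min\{1,|X\cap\Gamma(t)|\}$ and total weight $3$.

The number of main targets with $\theta_t\le1/k$ is binomial with mean $k$, so it is at least $k$ with probability at least $1/2$. Any $k$ of them can be influenced within the budget. Hence $\mathrm{OPT}\ge k/2$. On the other hand:

- A feasible set chosen without seeing $\theta$ has expected value at most $B/k^2+3=4$.
- The incremental greedy algorithm adds a source with the largest gain in $F_\theta$. An unused decoy always has positive gain, so the algorithm influences a main target only if $\theta_t\le1/k^2$. Its expected value is at most $4$.
- The decremental greedy algorithm starts from $S$ and deletes a source whose influenced neighbors have the least weight. It deletes all main sources and obtains value $3$.

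Since $|S|=k^3+k^2$, even the best of the three outputs loses a factor $\Omega(|S|^{1/3})$.

## 3. Calibrated Greedy Algorithm

### 3.1. Dyadic Instances

We first work with thresholds that take few values. A *dyadic instance $I$ of height at most $\ell$* has sources, targets, costs, weights and a budget as before. The functions $f_t:2^S\to\mathbb R_+$ are monotone submodular. The thresholds are independent, with
$$\theta_t\in D_t=\{1,2,4,\dots,2^{\ell_t}\},\qquad \Pr[\theta_t=a]=\eta_ta,$$
where $\ell_t\le\ell$ and $\eta_t=1/(2^{\ell_t+1}-1)$. In particular, $\Pr[\theta_t\le a]\le2\eta_ta$. Sums over threshold values of $t$ range over $D_t$.

A target is *granular* if each $f_t(s)$ is either $0$ or at least $1$. For $0<\kappa\le1$, define
$$\mathrm{opt}_\kappa(I)=\mathbb E\max_{X\text{ feasible}}\sum_t w_t[f_t(X)\ge\kappa\theta_t],\qquad P(I)=\sum_{t\text{ not granular}}w_t\eta_t .$$
The quantity $P(I)$ will be an additive error term. We write $n_t$ and $M_t$ for the quantities of Section 1.3 associated with $f_t$.

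### 3.2. Greedy Algorithm with Levels

A *level* of $t$ is a number $\alpha_t\in\{1,2,4,\dots,2^{\ell_t+1}\}$. Given thresholds and levels, let $g=\sum_tw_tg_t$, where
$$g_t(X)=\begin{cases}\min\{2,f_t(X)/\theta_t\}&\text{if }\theta_t=\alpha_t,\\ [\,n_t(X,\theta_t)\ge1\,]&\text{otherwise.}\end{cases}$$
This function is monotone submodular.

> **Algorithm 1** $\mathsf{Greedy}(\theta,\alpha)$
>
> 1. Set $Y\leftarrow\emptyset$.
> 2. While $c(Y)<B$ and $Y\ne S$, add a source $s\notin Y$ maximizing $g(s\mid Y)/c_s$, breaking ties by a fixed order.
> 3. Return $Y$.

The output is the union of a feasible set and one more source. We remove this excess in Section 5.3.

Put $\bar\alpha_t=0$ if $t$ is granular and $\alpha_t=1$, and $\bar\alpha_t=\alpha_t$ otherwise. The following quantity, which depends on $\alpha_t$, bounds from below the marginal gain that the sources of $X$ offer at an uninfluenced target:
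$$d_t(X,a)=\begin{cases}0&\text{if }a<\alpha_t,\\ \big(M_t(X,a)-\bar\alpha_t/\alpha_t\big)_+&\text{if }a=\alpha_t,\\ n_t(X,a)&\text{if }a>\alpha_t.\end{cases}$$

**Lemma 2.** *Let $Y=\mathsf{Greedy}(\theta,\alpha)$. For every $X\subseteq S$,*
$$\sum_t w_t\,d_t(X,\theta_t)\,[f_t(Y)<\theta_t]\le\frac{c(X)}{B}\,g(Y).\tag{1}$$
*Moreover, $g(Y)\le 2F_\theta(Y)+\sum_tw_t[\theta_t=\bar\alpha_t]$.*

*Proof.* If $s\notin Y$, then $c(Y)\ge B$, and every greedy step had ratio at least $g(s\mid Y)/c_s$. Hence $g(s\mid Y)\le c_sg(Y)/B$. This is trivial for $s\in Y$. For (1), it therefore suffices to show $\sum_{s\in X}g_t(s\mid Y)\ge d_t(X,\theta_t)$ whenever $f_t(Y)<\theta_t$.

If $\theta_t\ne\alpha_t$, then $g_t(Y)=0$ and the sum equals $n_t(X,\theta_t)$. If $\theta_t=\alpha_t$, then $g_t(s\mid Y)\ge\min\{1,f_t(s\mid Y)/\alpha_t\}$. By Lemma 1(iii), the sum is at least $M_t(X,\alpha_t)-f_t(Y)/\alpha_t$. It is also nonnegative. Finally, $f_t(Y)\le\bar\alpha_t$, because a granular target with $f_t(Y)<1$ has $f_t(Y)=0$.

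For the last assertion, an influenced target has $g_t(Y)\le2$. An uninfluenced target has $g_t(Y)<1$, and has $g_t(Y)=0$ unless $\theta_t=\bar\alpha_t$. ∎

### 3.3. Calibrating the Levels

Inequality (1) says nothing about targets that $Y$ already influences. We therefore raise a target's level when it is influenced in a simulation, and otherwise let the level decay slowly. Set
$$\varepsilon=2^{-10},\qquad R=(\ell+1)2^{\ell+1}/\varepsilon,$$
so that $\varepsilon\eta_tR\ge\ell+1$ for all $t$. Algorithm 2 has an integer parameter $N\ge1$, and all its random choices are fresh.

> **Algorithm 2** $\mathsf{Calibrate}_N(r,\theta)$
>
> 1. If $r=0$, set every $\alpha_t\leftarrow1$ and go to step 4.
> 2. Give each target an independent uniform color in $\{1,\dots,N\}$.
> 3. For each color $i$, obtain $\theta'$ from $\theta$ by redrawing the thresholds of color $i$. Compute $(\alpha',Y')\leftarrow\mathsf{Calibrate}_N(r-1,\theta')$. For each target $t$ of color $i$:
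>    - Set $\alpha_t\leftarrow\alpha'_t$.
>    - (*Raise*) If $f_t(Y')\ge\theta'_t\ge\alpha'_t$, then with probability $1/\theta'_t$ set $\alpha_t\leftarrow2\theta'_t$.
>    - (*Decay*) With probability $\varepsilon\eta_t$, set $\alpha_t\leftarrow\max\{1,\alpha_t/2\}$.
> 4. Return $\alpha$ and $Y=\mathsf{Greedy}(\theta,\alpha)$.

A *calibrated run* chooses $r$ uniformly from $\{0,\dots,R-1\}$ and computes $(\alpha,Y)=\mathsf{Calibrate}_N(r,\theta)$ on the observed thresholds. For such a run, put
$$V=\mathbb E\,F_\theta(Y),\qquad A=\mathbb E\sum_tw_t\eta_t\bar\alpha_t .$$

To analyze a target $t$, consider a call $\mathsf{Calibrate}_N(R,\theta^R)$ on random thresholds. From each call, follow the recursive call for the color of $t$. We call this path the *lineage* of $t$. Denote its inputs and outputs by $(\theta^r,\alpha^r,Y^r)$ for $r=R,\dots,0$. It has two properties.

**(L1)** The vector $\theta^{r-1}$ arises from $\theta^r$ by redrawing coordinate $t$, and redrawing each other coordinate independently with probability $1/N$. Thus each $\theta^r$ has the original product distribution. Given $\theta^R,\dots,\theta^r$, the pair $(\alpha^r,Y^r)$ is distributed as $\mathsf{Calibrate}_N(r,\theta^r)$.

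**(L2)** For $r<R$, the value $\theta^r_t$ is independent of $(\theta^R,\alpha^r_t)$. Indeed, it is a fresh draw, and it is discarded before the recursive call that determines $\alpha_t^r$.

Let $\omega=\theta^R_{-t}$ be the vector of the other thresholds at the root. For $r<R$, define the following functions of $\omega$ and $\alpha_t^r$:
$$h^r(a)=\Pr\big[f_t(Y^r)\ge a\ \big|\ \omega,\ \alpha^r_t,\ \theta^r_t=a\big],\qquad H^r=\sum_{a\ge\alpha^r_t}h^r(a).$$

**Lemma 3.** *For every $N$, every target $t$ and every $\omega$,*
$$\frac1R\sum_{r<R}\mathbb E[H^r\mid\omega]\le2\varepsilon.\tag{2}$$
*Moreover, a calibrated run satisfies*
$$A\le P(I)+4V/\varepsilon,\qquad \mathbb E\,g(Y)\le2V+A.\tag{3}$$

*Proof.* By (L2), given $\omega$ and $\alpha_t^r$, the step from $\alpha^r_t$ to $\alpha^{r+1}_t$ contains a raise with probability
$$\sum_{a\ge\alpha_t^r}\eta_ta\cdot h^r(a)\cdot\frac1a=\eta_tH^r.$$
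A raise increases $\log_2\alpha_t$ by at least $1$, and a decay decreases it by at most $1$. This logarithm starts at $0$ and never exceeds $\ell+1$. Hence
$$\eta_t\sum_{r<R}\mathbb E[H^r\mid\omega]\le\ell+1+\varepsilon\eta_tR\le2\varepsilon\eta_tR,$$
which is (2).

Now track $\alpha_t$ itself. In step $r$, the expected increase from a raise is at most $2\Pr[f_t(Y^r)\ge\theta_t^r]$. The expected decrease from a decay is at least $(\varepsilon\eta_t/2)\,\mathbb E\big(\alpha^r_t[\alpha^r_t>1]\big)$. Since $\alpha_t^R\ge\alpha_t^0$,
$$\eta_t\sum_{r<R}\mathbb E\big(\alpha^r_t[\alpha^r_t>1]\big)\le\frac4\varepsilon\sum_{r<R}\Pr[f_t(Y^r)\ge\theta^r_t].$$
Multiply by $w_t/R$, sum over $t$, and use (L1). Non-granular targets at level $1$ add at most $P(I)$, which gives the bound on $A$. The bound on $\mathbb E\,g(Y)$ follows from Lemma 2, since (L2) gives $\Pr[\theta_t=\bar\alpha_t]\le\eta_t\mathbb E\bar\alpha_t$. ∎

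Thus both $A$ and $\mathbb E\,g(Y)$ are $O(V+P(I))$. It remains to bound the optimum by these two quantities.

## 4. Instances of Small Height

In this section we take $N=2R$ and prove the following.

**Theorem 2.** *On a dyadic instance of height at most $\ell$, where $\ell\ge1$, a calibrated run with $N=2R$ makes $2^{2^{O(\ell)}}$ calls to $\mathsf{Greedy}$. For every $0<\kappa\le1$,*
$$\mathrm{opt}_\kappa(I)=O_\kappa\big(V+P(I)\big),$$
*where the hidden constant depends only on $\kappa$.*

### 4.1. A Reference Solution

An optimal solution is inconvenient in (1), because it may spend very little on a target whose threshold is small. We replace it with a solution that keeps investing in such targets.

Let $K=36/\kappa$, and define
$$U_t(X,a)=\ln\max\{1,\,K M_t(X,2a)\},\qquad \Lambda_\theta(X)=\sum_tw_tU_t(X,\theta_t).$$
Let $X(\theta)$ maximize $\Lambda_\theta$ subject to $c(X)\le2B$, with ties broken by a fixed order on sets. Put
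$$W(\theta)=\{t:U_t(X(\theta),\theta_t)>0\}.$$

**Lemma 4.** $\mathrm{opt}_\kappa(I)\le\big(1+5\ln(72K)\big)\,\mathbb E\,w(W(\theta))$.

*Proof.* Fix $\theta$ and a feasible set $Z$. Write $X=X(\theta)$, $W=W(\theta)$ and $O=\{t:f_t(Z)\ge\kappa\theta_t\}$.

Sort $X\cup Z$ by decreasing cost and cut it into consecutive triples, padding the last with dummies of zero cost and zero influence. Form $X'$ by choosing one element uniformly and independently from each triple. The first choice costs at most $B$. Each later choice costs at most a third of the preceding triple. Since $c(X\cup Z)\le3B$, we always have $c(X')\le2B$.

For a target $t$, let $\mu=M_t(X\cup Z,2\theta_t)$. A maximizer in the definition of $M_t$ gives numbers $y_s\in[0,1]$ with $y(X\cup Z)=\mu$ and $M_t(X',2\theta_t)\ge y(X')$. The variable $y(X')$ lies in $[0,\mu]$, has mean $\mu/3$, and has variance at most $\mu/3$. For $\mu>0$, the reverse Markov inequality and Chebyshev's inequality give
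$$\Pr[y(X')\ge\mu/6]\ge1/5,\qquad \Pr[y(X')<\mu/6]\le12/\mu.$$

Compare $U_t(X',\theta_t)$ with $U_t(X,\theta_t)$.

- If $t\in W$, then $U_t(X,\theta_t)\le\ln(K\mu)$. When $\mu\le12$, the loss is at most $\ln(12K)$. When $\mu>12$, the expected loss is at most $\ln6+(12/\mu)\ln(K\mu)\le\ln(72K)$.
- If $t\in O\setminus W$, then $\mu\ge\kappa/2$ by Lemma 1(i), so $K\mu/6\ge3$. The expected gain is at least $1/5$.
- No other target loses anything.

The optimality of $X$ now gives $w(O\setminus W)/5\le\ln(72K)\,w(W)$. Maximize over $Z$ and take expectations. ∎

Fix a target $t$ and the other thresholds $\omega$. Write $X^a$ for $X(\theta)$ when $\theta_t=a$, and put $p(\omega)=\Pr[t\in W(\theta)\mid\theta_{-t}=\omega]$.

**Lemma 5.** *For every value of the level $\alpha_t$,*
$$p(\omega)\le2K\eta_t\Big(\bar\alpha_t+\sum_a a\,d_t(X^a,a)\Big).$$

*Proof.* We may assume that $t\in W$ for some value of $\theta_t$. Let $u$ be the largest such value. Then $p(\omega)\le2\eta_tu$. If $u<\alpha_t$, then $\alpha_t>1$ and $u\le\bar\alpha_t$, and we are done. Assume $u\ge\alpha_t$.

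First, $t\in W$ at every $a\le u$. Otherwise, writing $\Lambda_a$ for the objective when $\theta_t=a$, we would have
$$\Lambda_a(X^u)\ge\Lambda_u(X^u)\ge\Lambda_u(X^a)=\Lambda_a(X^a)\ge\Lambda_a(X^u).$$
Both sets would then be optimal at both values, so the tie-breaking rule would give $X^a=X^u$. This contradicts $U_t(X^u,a)>0$.

Let $\delta(X)\ge0$ be the amount by which $\sum_{t'\ne t}w_{t'}U_{t'}(X,\theta_{t'})$ falls short of its maximum over $c(X)\le2B$, divided by $w_t$. Define
$$\Psi(a)=\max_{c(X)\le2B}K\,M_t(X,2a)\,e^{-\delta(X)}.$$
The set $X^a$ maximizes $\exp(U_t(X,a)-\delta(X))$, and this maximum equals $\max\{1,\Psi(a)\}$. For $a\le u$ we have $U_t(X^a,a)>0$. Hence $X^a$ attains $\Psi(a)$, and $\Psi(a)\ge1$.

For $2\le a\le u$, use $X^a$ as a candidate in $\Psi(a/2)$. Lemma 1(ii) gives $\Psi(a/2)\ge2\Psi(a)-Kn_t(X^a,a)$, and so
$$a\Psi(a)\le\tfrac a2\Psi(a/2)+Ka\,n_t(X^a,a).$$
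Sum this over $\alpha_t<a\le u$ to get
$$u\le u\Psi(u)\le\alpha_t\Psi(\alpha_t)+K\sum_{a>\alpha_t}a\,d_t(X^a,a).$$
Finally,
$$\alpha_t\Psi(\alpha_t)\le K\alpha_tM_t(X^{\alpha_t},\alpha_t)\le K\big(\bar\alpha_t+\alpha_td_t(X^{\alpha_t},\alpha_t)\big).\qquad∎$$

### 4.2. Proof of Theorem 2

The recursion has depth less than $R$ and branching $2R$, which gives the number of calls.

For the guarantee, draw thresholds $\theta^*$ and a uniform $r\in\{0,\dots,R-1\}$. Obtain $\theta$ from $\theta^*$ by $R-r$ rounds, each redrawing every coordinate independently with probability $1/N$. Let $(\alpha,Y)=\mathsf{Calibrate}_N(r,\theta)$. Then $(\theta,\alpha,Y)$ is distributed as in a calibrated run. Put
$$\xi_t=d_t(X(\theta^*),\theta_t)\,[f_t(Y)<\theta_t]\ \ge0.$$
Since $c(X(\theta^*))\le2B$, inequality (1) gives
$$\sum_tw_t\,\mathbb E\xi_t\le2\,\mathbb E\,g(Y).\tag{4}$$

Fix $t$ and $r$, and let $\omega=\theta^*_{-t}$. The event that coordinate $t$ is not redrawn in these $R-r$ rounds has probability at least $1-R/N=1/2$. Condition on it. Then $X(\theta^*)=X^{\theta_t}$. By (L1), the tuple $(\omega,\theta,\alpha,Y)$ is distributed as $(\omega,\theta^r,\alpha^r,Y^r)$ in the lineage of $t$.

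By (L2), the expectation of $\xi_t$, conditioned further on $\omega$ and $\alpha_t$, is
$$\sum_a\eta_ta\,d_t(X^a,a)\,\big(1-h^r(a)\big).$$
Only values $a\ge\alpha_t$ contribute, and $h^r(a)\le H^r$ for these. By Lemma 5, the sum is at least
$$[H^r\le1/2]\,\frac{p(\omega)}{4K}-\frac{\eta_t\bar\alpha_t}{2}.$$
By (2) and Markov's inequality, for each $\omega$ the event $H^r\le1/2$ has probability at least $1/2$ in the lineage, when $r$ is uniform. Averaging over $r$, we obtain
$$\mathbb E\xi_t\ge\frac12\left(\frac{\Pr[t\in W(\theta^*)]}{8K}-\frac{\eta_t\mathbb E\bar\alpha_t}{2}\right).$$
Together with (4), this yields $\mathbb E\,w(W(\theta^*))\le32K\,\mathbb E\,g(Y)+4KA$. Lemma 4 and (3) complete the proof. ∎

## 5. Reducing the Height

We split the targets won by an optimal solution into two kinds. Roughly, those won by a few strong sources are passed to an instance of smaller height. Those won by many weak sources are paid for by a calibrated run with $N=1$, which is cheap.

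### 5.1. Windows

Suppose that the thresholds are independent, and that each is supported on a set of consecutive powers of two with probabilities proportional to the values. A support may have no least element. Fix $m=2^j$ with $j\ge1$, and fix numbers $\beta_t\ge0$. If the support of $\theta_t$ has a least element, we require $\beta_t$ to be at least that element.

The operation $\mathsf{Window}(m,\beta)$ chooses $o\in\{0,j\}$ uniformly. It partitions the powers of two into the *windows*
$$\{2^i: o+2jz\le i<o+2j(z+1)\},\qquad z\in\mathbb Z.$$
Let $b_t$ be the least element of the support of $\theta_t$ in the window containing $\theta_t$. Let $S_t=S$ if $b_t\le\beta_t$, and $S_t=\{s:f_t(s)\ge b_t\}$ otherwise. Define
$$\theta'_t=\theta_t/b_t,\qquad f'_t(X)=f_t(X\cap S_t)/b_t.$$
Conditioned on $o$ and all $b_t$, this is a dyadic instance $I'$ of height at most $2\log_2m$, and $\theta'$ has the required distribution. A set that influences $t$ in $I'$ also influences it in the original instance.

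Let $L_t=S$ if $\theta_t\le m\beta_t$, and $L_t=\{s:f_t(s)\ge\theta_t/m\}$ otherwise. We say that $X$ reaches $t$

- *coarsely* if $f_t(X\cap L_t)\ge\kappa\theta_t$, and
- *finely* if $f_t(X\setminus L_t)\ge\kappa\theta_t$.

By subadditivity, one of these holds whenever $f_t(X)\ge2\kappa\theta_t$.

**Lemma 6.** *We have*
$$\mathbb E\max_{X\text{ feasible}}w(\{t:X\text{ reaches }t\text{ coarsely}\})\le2\,\mathbb E\,\mathrm{opt}_\kappa(I').$$
*A target with $b_t>\beta_t$ is granular in $I'$. If the original instance is dyadic and $\beta=\alpha$ is a fixed vector of levels, then $\mathbb E\,P(I')\le2\sum_tw_t\eta_t\bar\alpha_t$.*

*Proof.* Fix $\theta$ and a maximizing set $X$. With probability $1/2$ over $o$, the value $\theta_t$ lies in the upper half of its window. We claim that then $L_t\subseteq S_t$, which proves the first assertion.

The claim is trivial if $b_t\le\beta_t$. Otherwise $b_t$ is not the least element of the support, so it is the bottom of its window. Thus $\theta_t\ge mb_t>m\beta_t$, and the claim follows from the definitions.

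The second assertion is immediate. For the third, if $\bar\alpha_t=0$, then $t$ is always granular in $I'$. Otherwise, fix $o$. When $b_t=b$, the new parameter is $\eta'_t=\Pr[\theta_t=b\mid b_t=b]$. Therefore
$$\mathbb E\big(\eta'_t[b_t\le\alpha_t]\big)\le\Pr[\theta_t\le\alpha_t]\le2\eta_t\bar\alpha_t.\qquad∎$$

### 5.2. Many Weak Sources

Let $I$ be a dyadic instance of height at most $\ell$, where $\ell\ge1$, and let $0<\kappa\le1/2$. Let $m$ be the least power of two with $m\ge\max\{\ell+2,8/\kappa\}$. Fix a vector $\alpha$ of levels, and use $\beta=\alpha$ in the definition of fine reach.

For random $\theta$ and $Y=\mathsf{Greedy}(\theta,\alpha)$, put
$$q_t(a)=\Pr[f_t(Y)\ge a\mid\theta_t=a].$$
Call $t$ *calm* if $\sum_{a\ge\alpha_t}q_t(a)\le2^{-8}$.

**Lemma 7.** *For every fixed $\alpha$,*
$$\mathbb E\max_{X\text{ feasible}}w(\{t\text{ calm}:X\text{ reaches }t\text{ finely}\})\le\frac{32}{\kappa}\,\mathbb E\big[2g(Y)+F_\theta(Y)\big].$$

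*Proof.* Let $\hat d_t(X,b)=\min\{d_t(X,b),2^\ell\}$ if this number is at least $\kappa m/16$, and let $\hat d_t(X,b)=0$ otherwise. Draw a table $\tau$ with independent entries, whose row $t$ consists of $m$ copies $\tau_{t1},\dots,\tau_{tm}$ of the random variable $\theta_t$. Define
$$\Phi_t(X)=\frac{32}{\kappa m}\sum_{i=1}^m\hat d_t(X,\tau_{ti}).$$
Each $\Phi_t(X)$ is either $0$ or at least $2$.

*Step 1: fine reach makes $\Phi_t$ large.* Suppose that $X$ reaches $t$ finely when $\theta_t=a$. Then $a>m\alpha_t$, and the set $Z=\{s\in X:f_t(s)<a/m\}$ has $f_t(Z)\ge\kappa a$. Choose $x$ in the polymatroid of $f_t$ with $x(Z)=f_t(Z)$. For $s\in Z$, summing a geometric series gives
$$x_s\le2\min\{x_s,\alpha_t\}+\sum_{\alpha_t<b\le x_s}b.$$
Summing over $Z$ and using $x_s\le f_t(s)<a/m$, we obtain
$$\kappa a\le2\alpha_tM_t(X,\alpha_t)+\sum_{\alpha_t<b<a/m}b\,n_t(X,b)\le2\alpha_t+2\sum_{b<a/m}b\,d_t(X,b).$$
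Since $\alpha_t<a/m\le\kappa a/8$, the last sum is at least $3\kappa a/8$. Its terms with $d_t(X,b)<\kappa m/16$ contribute at most $\kappa a/16$. If some term is affected by the cap $2^\ell$, then that term alone still contributes at least $2^\ell\ge a$; it is not discarded, because $2^\ell\ge a>m$. In either case,
$$\sum_b b\,\hat d_t(X,b)\ge\kappa a/4.$$
Hence $\mathbb E\Phi_t(X)\ge8\eta_ta$, and
$$\mathbb E(\Phi_t(X)-1)_+\ge\tfrac12\mathbb E\Phi_t(X)\ge\Pr[\theta_t\le a].\tag{5}$$

*Step 2: replacement.* We show that the left side of the lemma is at most
$$\mathbb E\max_{X\text{ feasible}}\sum_{t\text{ calm}}w_t\Phi_t(X).\tag{6}$$
Replace the indicator of fine reach by $\Phi_t$ for one calm target at a time. When replacing the term of $t$, condition on the random variables of all other targets. Let $\delta(X)\ge0$ be the shortfall of the sum of their terms from its maximum over feasible sets, divided by $w_t$. It suffices to prove
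$$\mathbb E\max_X\big([X\text{ reaches }t\text{ finely}]-\delta(X)\big)\le\mathbb E\max_X\big(\Phi_t(X)-\delta(X)\big).$$
The maximum on the right is always nonnegative. If no feasible set with $\delta(X)<1$ reaches $t$ finely at any threshold, the left side is zero. Otherwise, let $a$ be the largest threshold at which such a set $X$ exists. The left side is at most $\Pr[\theta_t\le a]$, and the right side is at least $\mathbb E(\Phi_t(X)-1)_+$. Now apply (5).

*Step 3: bounding (6).* Given $\tau$, form $\theta$ by choosing a uniform entry from each row, independently. Unconditionally, $\theta$ has its original distribution. Let $\hat q_t(b)$ be the probability, given $\tau$, that $\mathsf{Greedy}$ influences $t$ when $\theta_t$ is replaced by $b$. It does not depend on row $t$.

Averaging (1) over these choices shows that, for every $\tau$ and every feasible $X$,
$$\sum_t\frac{w_t}m\sum_{i=1}^m d_t(X,\tau_{ti})\big(1-\hat q_t(\tau_{ti})\big)\le\mathbb E[g(Y)\mid\tau].$$
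Use this for the entries with $\hat q_t(\tau_{ti})\le1/2$, and use $\hat d_t\le2^\ell$ for the others. It follows that (6) is at most
$$\frac{32}\kappa\Big(2\,\mathbb E\,g(Y)+2^\ell\sum_{t\text{ calm}}w_t\sum_{b\ge\alpha_t}\eta_tb\,\Pr[\hat q_t(b)>1/2]\Big).\tag{7}$$

Fix a calm $t$ and $b\ge\alpha_t$, and write $q=q_t(b)\le2^{-8}$. Shuffle each row of $\tau$ independently. Let $\zeta$ be the fraction of the resulting columns on which $\mathsf{Greedy}$ influences $t$, after coordinate $t$ is replaced by $b$. Then $\hat q_t(b)=\mathbb E[\zeta\mid\tau]$, while $m\zeta$ is binomial with parameters $m$ and $q$. Jensen's inequality for the convex function $(4z-1)_+$ gives
$$\Pr[\hat q_t(b)>1/2]\le\mathbb E(4\zeta-1)_+\le3\Pr[\zeta>1/4]\le3\cdot2^mq^{m/4+1}\le3\cdot2^{-m}q\le2^{-\ell}q.$$
Thus the second term inside the parentheses in (7) is at most $\sum_tw_t\sum_b\eta_tb\,q_t(b)=\mathbb E\,F_\theta(Y)$. ∎

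**Theorem 3.** *With $I$, $\ell$, $\kappa$ and $m$ as above, perform a calibrated run with $N=1$, and let $I'$ be the result of $\mathsf{Window}(m,\alpha)$. This takes $2^{O(\ell)}$ calls to $\mathsf{Greedy}$. The instance $I'$ has height at most $2\log_2m$, and*
$$\mathrm{opt}_{2\kappa}(I)\le4\,\mathbb E\,\mathrm{opt}_\kappa(I')+O_\kappa\big(V+P(I)\big),\qquad \mathbb E\,P(I')=O\big(V+P(I)\big).$$

*Proof.* With $N=1$, the recursion is a path of length less than $R$, and each call redraws all thresholds. So $\alpha$ is independent of $\theta$, and Lemmas 6 and 7 apply conditionally on $\alpha$.

In the lineage of $t$, the vector $\theta^r$ is likewise independent of $(\omega,\alpha^r)$. Hence $h^r(a)$ is the conditional mean of $q_t(a)$ given $\omega$ and $\alpha_t^r$. By (2),
$$\mathbb E\sum_{a\ge\alpha_t}q_t(a)\le2\varepsilon=2^{-9}.$$
Each target is therefore calm with probability at least $1/2$, independently of $\theta$.

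Take a set attaining the maximum in $\mathrm{opt}_{2\kappa}(I)$, chosen as a function of $\theta$. Every target counted there is reached coarsely or finely. Keeping only the calm ones and applying Lemmas 6 and 7, we get
$$\tfrac12\,\mathrm{opt}_{2\kappa}(I)\le2\,\mathbb E\,\mathrm{opt}_\kappa(I')+\frac{32}\kappa\big(2\,\mathbb E\,g(Y)+V\big).$$
Lemma 6 also gives $\mathbb E\,P(I')\le2A$. Both claims now follow from (3). ∎

### 5.3. Proof of Theorem 1

> **Algorithm 3** $\mathsf{ObservedThresholds}$
>
> 1. Round each threshold up to $\hat\theta_t=2^{\lceil\log_2\theta_t\rceil+1}$.
> 2. Let $m$ be the least power of two with $m\ge8\gamma$. Apply $\mathsf{Window}(m,0)$ to the rounded instance, obtaining $I_1$.
> 3. Apply Theorem 3 to $I_1$ with $\kappa=1/16$, obtaining a set $Y_1$ and an instance $I_2$.
> 4. Apply Theorem 3 to $I_2$ with $\kappa=1/32$, obtaining $Y_2$ and $I_3$.
> 5. Apply Theorem 2 to $I_3$, obtaining $Y_3$.
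> 6. Split each $Y_i$ into its last source and the rest. Return the best of these six feasible sets under $F_\theta$.

We have $2\theta_t\le\hat\theta_t<4\theta_t$, and $\Pr[\hat\theta_t=a]=a/4$ for $a\in\{2,1,1/2,\dots\}$. So step 2 is well defined.

Suppose that $f_t(X)\ge\theta_t$. Then $f_t(X)>\hat\theta_t/4$. The sources with $f_t(s)<\hat\theta_t/m$ contribute at most $\gamma\hat\theta_t/m\le\hat\theta_t/8$ in total. Hence $X$ reaches $t$ coarsely with $\kappa=1/8$. Lemma 6 gives
$$\mathrm{OPT}\le2\,\mathbb E\,\mathrm{opt}_{1/8}(I_1),\qquad P(I_1)=0.$$

Conditioned on the offsets, windows and levels that define $I_i$, its observed thresholds have the prescribed product distribution. The sets $Y_1$ and $Y_2$ play no role in defining the later instances. We may therefore apply Theorem 3 twice, then Theorem 2 with $\kappa=1/32$, and take expectations. If $V_i$ is the expected weight influenced by $Y_i$ in $I_i$, this gives
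$$\mathbb E\,P(I_2)=O(V_1),\qquad \mathbb E\,P(I_3)=O(V_1+V_2),\qquad \mathrm{OPT}=O(V_1+V_2+V_3).$$
A target influenced by $Y_i$ in $I_i$ has $f_t(Y_i)\ge\hat\theta_t\ge2\theta_t$ in the original instance. By subadditivity, one of the two parts of $Y_i$ influences it. So the output has expected value at least $(V_1+V_2+V_3)/6=\Omega(\mathrm{OPT})$.

For large $\gamma$, the heights of $I_1$, $I_2$ and $I_3$ are $O(\log\gamma)$, $O(\log\log\gamma)$ and $O(\log\log\log\gamma)$. For bounded $\gamma$ they are bounded. Steps 3 and 4 make $\gamma^{O(1)}$ calls to $\mathsf{Greedy}$, and step 5 makes $2^{(\log\log\gamma)^{O(1)}}=O(\gamma)$ calls. Each call takes polynomial time. ∎

## 6. Conclusion

For monotone submodular influence on a bipartite graph, independent uniform thresholds allow a constant-factor approximation even after they are observed. The guarantee compares expectations and is not a statement about every realization. Both the approximation constant and the constant in the running time are very large, and we make no claim of practical efficiency.

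We leave two questions open. The first is the best possible constant: the only lower bound we know is $e/(e-1)$. The second is whether a similar result holds when influence propagates for several steps through a network.

## References

Alon, N., Gamzu, I., and Tennenholtz, M. Optimizing budget allocation among channels and influencers. In *WWW*, 2012.

Balkanski, E., Chatzitheodorou, J., and Sentenac, F. On the average-case performance of greedy for maximum coverage. In *ICALP*, 2026.

Barman, S., Fawzi, O., Ghoshal, S., and Gürpınar, E. Tight approximation bounds for maximum multi-coverage. *Mathematical Programming*, 192:443–476, 2022.

Edmonds, J. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pp. 69–87, 1970.

Eisenberg, E. and Gale, D. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics*, 30(1):165–168, 1959.

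Feige, U. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

Goldberg, A. V., Hartline, J. D., Karlin, A. R., Saks, M., and Wright, A. Competitive auctions. *Games and Economic Behavior*, 55(2):242–269, 2006.

Hochbaum, D. S. and Maass, W. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Karampourniotis, P. D., Szymanski, B. K., and Korniss, G. Influence maximization for fixed heterogeneous thresholds. arXiv:1803.02961, 2018.

Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. In *KDD*, 2003.

Khuller, S., Moss, A., and Naor, J. The budgeted maximum coverage problem. *Information Processing Letters*, 70(1):39–45, 1999.

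Lu, Z., Zhang, W., Wu, W., Kim, J., and Fu, B. The complexity of influence maximization problem in the deterministic linear threshold model. *Journal of Combinatorial Optimization*, 24(3):374–378, 2012.

Manurangsi, P. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *STOC*, 2017.

Miyauchi, A., Iwamasa, Y., Fukunaga, T., and Kakimura, N. Threshold influence model for allocating advertising budgets. In *ICML*, 2015.

Mossel, E. and Roch, S. Submodularity of influence in social networks: From local to global. *SIAM Journal on Computing*, 39(6):2176–2188, 2010.

Rubinstein, A. and Zhao, J. Budget-smoothed analysis for submodular maximization. arXiv:2102.05782, 2021.

Schoenebeck, G. and Tao, B. Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827, 2017.

Soma, T., Kakimura, N., Inaba, K., and Kawarabayashi, K. Optimal budget allocation: Theoretical guarantee and efficient algorithm. In *ICML*, 2014.

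Sviridenko, M. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 32(1):41–43, 2004.
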